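# Sharp Efficiency Limits for Valid Pairwise Likelihoods in Cox Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise composite partial likelihoods give Gaussian Gibbs updates in Bayesian Cox regression, but their posteriors have to be calibrated afterwards. We ask how precise an uncalibrated posterior can be if it is *valid*: the odds move against the true coefficient by a factor $x$ with probability at most $1/x$. The pairs, offsets, weights and learning rate may depend on the data arbitrarily. In trials with $p+1$ arms, we prove that the expected total weight of comparisons between arms cannot exceed the expected number of events. Under no treatment effect and censoring independent of the arm, we determine all attainable limiting information matrices. For a fixed number $p$ of bounded covariates, continuous event times and a Gaussian prior, the best efficiency that comparisons among $m\le p+1$ subjects can guarantee is exactly $(m-1)(p+1)/(mp)$. Under the same conditions, comparing teams of subjects removes the loss. It gives a valid logistic likelihood, with an arbitrarily slowly diverging number of factors, whose posterior merges with the partial likelihood posterior.

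## 1 Introduction

The partial likelihood (Cox, 1975) permits inference on hazard ratios without a model for the baseline hazard, and it can serve as the loss in a general Bayesian update (Bissiri et al., 2016). It is not conjugate to a Gaussian prior. Tamano and Tomo (2025a) therefore replace it by a product of logistic comparisons between each case and every other subject at risk. Their sampler, GS4Cox, applies Pólya-Gamma augmentation (Polson et al., 2013) to this product. It then moves the draws affinely to a center and covariance computed from the partial likelihood.

One would like to dispense with the last step. The transformed draws no longer come from the prior times the composite likelihood, and Ohigashi et al. (2026) note that the calibration is hard to extend to multilevel models. Could a better learning rate, better pairs or data-dependent weights make a pairwise product behave as a likelihood, with no loss of precision?

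We answer this question, taking "behave as a likelihood" to mean the classical bound on the probability of misleading evidence. We call this property validity.

1. In a trial with $p+1$ arms, a valid likelihood contains on average at most one unit of comparison weight per event (Theorem 3.2). Under no treatment effect and censoring independent of the arm, its limiting information is that of a nested case-control design (Theorem 3.3). With three or more arms, pairs then lose information under every allocation.
2. For fixed $p$, bounded covariates, nonsingular information and a Gaussian prior, the best posterior efficiency that valid pairwise likelihoods can guarantee is $(p+1)/(2p)$. For sets of $m\le p+1$ subjects it is $(m-1)(p+1)/(mp)$ (Theorem 3.7).
3. Under the same conditions, a valid likelihood that compares teams of cases with teams of controls is exactly logistic and asymptotically fully efficient (Theorem 3.8).

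Event times are continuous throughout.

Section 2 reviews earlier work, and Section 3 states the results. Section 4 evaluates the bounds numerically, and Section 5 discusses their scope. The proofs are in the appendix.

## 2 Related Work

### 2.1 Cox Regression Models

We observe i.i.d. triples $(T_i,\delta_i,X_i)$, $i=1,\dots,n$, consisting of a finite follow-up time, an event indicator and covariates in $\mathbb R^p$. The hazard is $h_0(t)\exp(X_i^\top\beta)$, the true coefficient is $\beta_0$, and censoring is independent of the event time given $X_i$. If $R_k$ is the risk set at the $k$th event, the case $I_k$ has conditional distribution

$$a_{k,i}(\beta)=\frac{\exp(X_i^\top\beta)}{\sum_{j\in R_k}\exp(X_j^\top\beta)},\qquad i\in R_k .$$

The partial likelihood is $L_{\rm PL}(\beta)=\prod_k a_{k,I_k}(\beta)$. We write $J$ for its limiting information per subject.

### 2.2 Composite Partial Likelihood and Calibration

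The composite partial likelihood of Tamano and Tomo (2025a) is

$$L_{\rm CPL}(\beta)=\prod_k\prod_{j\in R_k\setminus\{I_k\}}\operatorname{expit}\{(X_{I_k}-X_j)^\top\beta\}.$$

It is raised to a learning rate $\eta$. Their calibration builds on Shaby (2014) and is developed further in Tamano and Tomo (2025b). Like the adjustments of Ribatet et al. (2012), it has an asymptotic justification. Ren et al. (2025) and the PL-Cox sampler of Ohigashi et al. (2026) obtain Gaussian updates through negative binomial approximations instead. We know of no earlier bound covering all reweightings of a pairwise likelihood.

### 2.3 Valid Likelihood Ratios

A likelihood ratio against the truth reaches $x$ with probability at most $1/x$ (Birnbaum, 1962; Royall, 2000). The partial likelihood shares this property, which underlies the anytime-valid logrank test (ter Schure et al., 2024). Grünwald (2023) builds posteriors on the stronger requirement that the ratio have mean at most one. The expected logarithm of such a ratio is at most a Kullback–Leibler divergence (Grünwald et al., 2024). Our lower bounds start from this standard change of measure.

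### 2.4 Risk-Set Sampling and Unequal Probability Sampling

Sampling $m-1$ controls uniformly for each case has efficiency $(m-1)/m$ at $\beta_0=0$ (Goldstein and Langholz, 1992). Goldstein and Zhang (2009) give information bounds for that design. Counter-matching (Langholz and Borgan, 1995) can do better, and is fully efficient for one known binary exposure. Borgan et al. (1995) construct partial likelihoods for general sampling rules. Sampling guided by a pilot estimate appears in Fithian and Hastie (2014).

Proposition 3.6 combines two ideas from survey sampling. Its first stage is the Carathéodory-type flight phase of Deville and Tillé (2004). The constant in its second stage is that of Rao et al. (1962) when $m$ divides $p+1$. Deshpande (1984) and Gabler and Horst (1995) study refinements of that scheme. We prove the version we need for all $m$ and claim no priority for the constant in the survey setting.

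## 3 Main Results

### 3.1 Valid Comparison Likelihoods

A *comparison likelihood of order $m\ge2$* is a finite product

$$L(\beta)=\prod_{k}\left\{\frac{\gamma_{k,i_k}\exp(X_{i_k}^\top\beta)}{\sum_{j\in S_k}\gamma_{k,j}\exp(X_j^\top\beta)}\right\}^{w_k},\qquad i_k\in S_k\subset\{1,\dots,n\},\quad |S_k|\le m, \tag{1}$$

with $\gamma_{k,j}>0$ and $w_k\ge0$. The number of factors and all of $S_k,i_k,\gamma_{k,j},w_k$ may be arbitrary measurable functions of the entire dataset and of independent random numbers. We delete factors that are constant in $\beta$, and call $W=\sum_kw_k$ the *total weight*. Order two covers $L_{\rm CPL}^\eta$ and its weighted, subsampled and offset versions.

We call $L$ *valid* if, under every Cox model with coefficient $\beta$,

$$\Pr\{L(\beta')/L(\beta)\ge x\}\le 1/x\qquad\text{for all }\beta'\in\mathbb R^p,\ x\ge1. \tag{2}$$

The ratio in (2) is the factor by which the data change the odds of $\beta'$ to $\beta$.

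The prior $\pi$ is a fixed nondegenerate $\mathcal N(\mu_0,\Sigma_0)$. The posterior $\pi^*\propto\pi L$ has mean $\hat\beta$ and covariance $\Sigma^*$. We write $H_n=-\nabla^2\log L(\beta_0)$ and

$$c_{m,p}=\frac{(m-1)(p+1)}{mp},\qquad 2\le m\le p+1 .$$

An *$m$-splitting* of a probability vector $a$ is a random probability vector $V$ that takes finitely many values, has at most $m$ nonzero entries, and satisfies $\mathbb EV=a$.

Splittings give nested case-control designs. Fix a pilot value $b$, and at the $k$th event choose an $m$-splitting of $a_k(b)$. If the case is $i$, draw $v$ with probability $\Pr(V=v)\,v_i/a_{k,i}(b)$ and record the factor

$$\frac{v_i\exp\{X_i^\top(\beta-b)\}}{\sum_jv_j\exp\{X_j^\top(\beta-b)\}}. \tag{3}$$

The following is a form of the construction of Borgan et al. (1995).

**Proposition 3.1 (Validity of sampled partial likelihoods).** *Suppose $b$ is independent of the cohort and each splitting is chosen from what is known before the case is revealed. Then the product $L$ of the factors (3) satisfies $\mathbb E[L(\beta')/L(\beta_0)]=1$ for all $\beta'$. In particular, it is valid.*

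See Section B.2 for the proof.

### 3.2 Lower Bounds

In a *trial*, $X_i$ takes one of $N=p+1$ values $z_1,\dots,z_N\in\mathbb R^p$, coded so that $z_g^\top z_h=\mathbf 1\{g=h\}-1/N$. Every full-rank coding of $N$ arms is an affine image of this one. Let $Z$ have rows $z_g^\top$, and put $C(v)=\operatorname{diag}(v)-vv^\top$. Under arm probabilities $v$, the covariate has covariance $Z^\top C(v)Z$, whose trace is $1-\|v\|^2$.

Let $D_g$ be the expected number of events in arm $g$. Put $D=\sum_gD_g$, assumed positive, and $a_g=D_g/D$. A trial is *null* if $\beta_0=0$, censoring is independent of the arm, and all arms have positive probability. In a null trial, $a$ is the vector of allocation probabilities and $nJ=D\,Z^\top C(a)Z$. A trial is *balanced* if the allocation is uniform.

**Theorem 3.2 (One comparison per event).** *In any trial and for every $n$, a valid comparison likelihood of order $m$ satisfies*

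$$\mathbb EW\le D,\qquad \mathbb E\left[\frac{p^2}{\operatorname{tr}\Sigma^*}\right]\le\operatorname{tr}\Sigma_0^{-1}+\Big(1-\frac1m\Big)D .$$

Theorem 3.2 bounds the posterior precision in finite samples. In a balanced null trial the benchmark is $p^2/\operatorname{tr}\{(nJ)^{-1}\}=(1-1/N)D$, so the ratio of the leading terms is $c_{m,p}$.

**Remark 3.1 (Learning rate of the composite partial likelihood).** In a balanced trial without censoring, $L_{\rm CPL}^\eta$ with fixed $\eta$ has $\mathbb EW=\eta\binom n2p/(p+1)$, while $D=n$. Validity therefore forces $\eta\le2(p+1)/\{p(n-1)\}$.

**Theorem 3.3 (Attainable information matrices).** *Fix a trial. For any sequence of valid comparison likelihoods of order $m$, the matrices $\mathbb EH_n/D$ are bounded, and their limit points lie in the compact set*

$$\{Z^\top\mathbb E[C(V)]Z:\ V\text{ is an }m\text{-splitting of }a\}.$$

*In a null trial, every member of this set is the limit for some such sequence.*

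Theorem 3.3 shows that, in a null trial, all the freedom in (1) yields no more information than the designs (3).

Define the *best efficiency of order $m$* in a null trial as the supremum of those $c$ for which some valid sequence has $\mathbb EH_n/n\succeq(c-o(1))J$.

**Corollary 3.4 (Best efficiency in null trials).** *Let $2\le m\le p$. The best efficiency is less than one for every allocation, and equals $c_{m,p}$ for the balanced allocation. For three arms and $m=2$, it is the unique root $c\in(0,1)$ of*

$$(1-c)^2=4a_1a_2a_3\,c^3 .$$

A loss persists when (2) is weakened considerably. For $t>0$ and $0<y<1$, let

$$\varphi_t(y)=\frac{t+y^{-1}\log\{1-(1-e^{-t})y\}}{1-y}.$$

**Proposition 3.5 (Bounded hazard ratios and approximate validity).** *Let $2\le m\le p$, $t>0$ and $0\le A_n=o(n)$. Suppose comparison likelihoods of order $m$ satisfy $\Pr\{L(0)/L(\beta)\ge x\}\le e^{A_n}/x$ for $x\ge1$, in every trial whose coefficient $\beta$ gives hazard ratios of at most $e^t$ between arms. Then, in a balanced null trial,*

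$$\limsup_{n\to\infty}\frac{\operatorname{tr}\mathbb EH_n}{n\operatorname{tr}J}\le\frac{\varphi_t(1/N)}{\varphi_t(1/m)}<1 .$$

The bound tends to $c_{m,p}$ as $t\to\infty$. Proposition 3.5 shows that weights tuned to match the expected curvature of $L_{\rm PL}$ in such a trial violate (2) by an exponentially large factor. See Sections B.3–B.5 for the proofs of these four results.

### 3.3 Attaining the Bound

For points $x_j\in\mathbb R^p$, let $\operatorname{Cov}_v(x)$ be their covariance under the probabilities $v$.

**Proposition 3.6 (Splitting with proportional covariance).** *Let $2\le m\le p+1$. Every probability vector $a$ on finitely many points of $\mathbb R^p$ has an $m$-splitting $V$ with*

$$\mathbb E\operatorname{Cov}_V(x)=c_{m,p}\operatorname{Cov}_a(x).$$

Set aside $\lceil\sqrt n\rceil$ subjects, and let $b$ be their partial likelihood posterior mean. On the remaining subjects, let $L_m$ be the product of the factors (3) formed with these splittings.

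**Theorem 3.7 (Sharp guaranteed efficiency).** *Let $2\le m\le p+1$. The likelihood $L_m$ is valid and of order $m$. Under (RC1)–(RC2) of Section B.1, with $G=(c_{m,p}J)^{-1}$,*

$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,G),\qquad n\Sigma^*\xrightarrow{p}G,\qquad \|\pi^*-\mathcal N(\hat\beta,G/n)\|_{\rm TV}\xrightarrow{p}0 .$$

*If $c>c_{m,p}$, no sequence of valid comparison likelihoods of order $m$ has $n\Sigma^*\preceq(c^{-1}+o_p(1))J^{-1}$ in all models satisfying these conditions.*

Theorem 3.7 shows that the balanced null trial is least favorable among all these models. The credible intervals from $L_m$ have correct asymptotic coverage without calibration. See Sections B.6 and B.7 for the proofs.

### 3.4 Comparisons between Teams

Pólya-Gamma augmentation does not require the contrast in a logistic factor to be a difference of two subjects. We use this freedom through an antithetic coupling (Hammersley and Morton, 1956).

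Given an integer $M\ge2$, set aside $n_0=\lceil n/\sqrt M\rceil$ subjects to compute $b$ as above. From the rest, form $K=\lfloor(n-n_0)/M\rfloor$ strata of size $M$ by index. For $k=1,\dots,M$, proceed as follows.

1. Let the *case team* $I$ be the tuple of $k$th cases of the strata that have at least $k$ events. Write $X_I$ for the sum of their covariates.
2. Let $P_b$ be the product of the corresponding within-stratum distributions $a_k(b)$, and let $\mu$ be the mean of $X_I$ under $P_b$.
3. Among symmetric couplings of $P_b$ with itself, let $\Gamma$ minimize $\mathbb E_\Gamma\|X_I+X_{I'}-2\mu\|^2$.
4. Draw the *control team* $I'$ from $\Gamma(\cdot\mid I)$, and record the factor $\operatorname{expit}\{(X_I-X_{I'})^\top(\beta-b)\}$.

Let $L_{\rm team}$ be the product of these $M$ factors.

**Theorem 3.8 (A fully efficient logistic likelihood).** *The likelihood $L_{\rm team}$ satisfies (2). If (RC1)–(RC2) hold, $M\to\infty$ and $M=o(n)$, then the total variation distance between its posterior and the partial likelihood posterior of all $n$ subjects tends to zero in probability.*

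Theorem 3.8 shows that the loss in Theorem 3.7 comes from comparing individuals. A logistic regression on, say, $\lceil\log n\rceil$ team contrasts loses nothing to first order. See Section B.8 for the proof.

### 3.5 Whole Algorithm

Both $L_2$ and $L_{\rm team}$ have the form $\prod_k\operatorname{expit}(d_k^\top\beta+o_k)$, so the sampler of Polson et al. (2013) targets their posteriors exactly.

**Algorithm 1.**

1. Compute $b$, and draw the controls once to obtain the $(d_k,o_k)$.
2. Draw $\omega_k\sim\operatorname{PG}(1,d_k^\top\beta+o_k)$ independently.
3. With $\Sigma=(\Sigma_0^{-1}+\sum_k\omega_kd_kd_k^\top)^{-1}$, draw
$$\beta\sim\mathcal N\Big(\Sigma\big[\Sigma_0^{-1}\mu_0+\textstyle\sum_k(\tfrac12-\omega_ko_k)d_k\big],\ \Sigma\Big).$$
4. Repeat steps 2 and 3.

A sweep uses at most $n$ latent variables for $L_2$ and $M$ for $L_{\rm team}$, compared with up to $\binom n2$ for GS4Cox. For $L_2$, step 1 solves $O(n)$ linear systems of size $p+2$ and at most $p$ scalar equations per event. For $L_{\rm team}$, step 1 involves large transport problems, and we do not claim that it is fast.

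## 4 Numerical Illustration

Table 1 evaluates the formulas above for pairs. No simulation is involved.

**Table 1.** Limits for pairwise likelihoods in balanced null trials.

| Number of arms | 3 | 5 | 9 |
|---|---|---|---|
| Best efficiency $c_{2,p}$ | 0.750 | 0.625 | 0.563 |
| Relative interval width $c_{2,p}^{-1/2}$ | 1.155 | 1.265 | 1.333 |
| Bound of Proposition 3.5 for hazard ratios up to 10 | 0.835 | 0.740 | 0.688 |

For three arms allocated 2:1:1, Corollary 3.4 gives $3-\sqrt5\approx0.764$. For $n=300$ and $p=8$, Remark 3.1 requires $\eta<0.0076$.

## 5 Discussion

For $p\ge2$, no choice of pairs, weights, offsets or learning rate gives a pairwise likelihood that is valid and always as precise as the partial likelihood. The worst-case efficiency of the best choice is $(p+1)/(2p)$. To do better, a method must give up (2), post-process its draws as GS4Cox does, or leave the pairwise class, as $L_{\rm team}$ does.

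The lower bounds concern the precision of the posterior. They do not restrict the sampling variance of a composite point estimator, which tempering leaves unchanged. They are proved for multi-arm trials, and other covariate distributions may allow more than $c_{m,p}$. We have not treated ties or growing $p$. We also do not know whether teams of bounded size can be fully efficient.

## A Data-Generating Process

We use two standard facts (Andersen et al., 1993).

First, let $\Lambda_i(t)=e^{X_i^\top\beta_0}\int_0^{t\wedge T_i}h_0(u)\,du$. The processes $\mathcal M_i(t)=\delta_i\mathbf 1\{T_i\le t\}-\Lambda_i(t)$ are orthogonal square-integrable martingales with predictable variation $\Lambda_i$.

Second, let $\mathcal G_k$ be generated by the covariates and the history up to the $k$th event, including its time but excluding the identity of the case. Then $\Pr(I_k=i\mid\mathcal G_k)=a_{k,i}(\beta_0)$. If there is no $k$th event, $\mathcal G_k$ contains the whole history and the $k$th factor is constant.

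We add to $\mathcal G_k$ the pilot and the random numbers used for earlier factors, which are independent of the cohort. For the team construction, $\mathcal G_k$ joins these $\sigma$-fields over all strata, each stopped at its own $k$th event. The strata are independent, so their $k$th cases are conditionally independent given $\mathcal G_k$.

## B Omitted Proofs

### B.1 Regularity Conditions

Only the asymptotic statements of Theorems 3.7 and 3.8 use these conditions.

- **(RC1)** The dimension and the data-generating distribution are fixed, and the covariates lie in a set of finite diameter $\Delta$.
- **(RC2)** Let $\bar x(t)$ and $B(t)$ be the mean and covariance of $X_1$ under the weight $\mathbf 1\{T_1\ge t\}e^{X_1^\top\beta_0}$. Then $J=\mathbb E[\delta_1B(T_1)]$ is positive definite.

All choices in our constructions are made by fixed measurable rules.

### B.2 Proof of Proposition 3.1

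Given $\mathcal G_k$, and under coefficient $\beta$, the case is $i$ and the draw is $v$ with probability

$$a_{k,i}(\beta)\Pr(V=v)\frac{v_i}{a_{k,i}(b)}\ \propto\ \Pr(V=v)\,v_i\,e^{X_i^\top(\beta-b)} .$$

Thus (3) is the conditional probability of the case given $\mathcal G_k$ and the draw. Its support does not depend on $\beta$, so the ratio of its values at $\beta'$ and $\beta_0$ has conditional mean one. Earlier factors are $\mathcal G_k$-measurable, and successive conditioning gives $\mathbb E[L(\beta')/L(\beta_0)]=1$. Markov's inequality gives (2). ∎

It also follows that the score of each factor at $\beta_0$ has conditional mean zero, and conditional covariance equal to the negative Hessian of the log factor.

### B.3 Proof of Theorem 3.2

Let $g_k$ be the arm of $i_k$. Let $q_{kg}$ be the share of arm $g$ in the denominator of the $k$th factor of (1) at $\beta_0$. The probability vector $q_k$ has at most $m$ nonzero entries. All its entries are less than one, because constant factors were deleted.

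For real $t$, put $s=1-e^{-t}$. The coding of the arms gives

$$G_g(t):=\log\frac{L(\beta_0)}{L(\beta_0-tz_g)}=\sum_kw_k\big[t\,\mathbf 1\{g_k=g\}+\log(1-sq_{kg})\big]. \tag{4}$$

*Change of measure.* Let $P$ be the true law. For $\kappa>0$, let $P'$ have coefficient $\beta_0-tz_g$ and baseline hazard $\kappa e^{-t/N}h_0$, with everything else unchanged. This multiplies the hazard of arm $h$ by $r_h=\kappa e^{-t\mathbf 1\{h=g\}}$.

A subject in arm $h$ contributes $-\delta_i\log r_h+(r_h-1)\Lambda_i(T_i)$ to $\ell=\log(dP/dP')$. Hence $\ell$ is $P$-integrable, and $\mathbb E\ell=\sum_hD_h(r_h-1-\log r_h)$.

Suppose that $P'(G_g(t)\ge y)\le e^{A-y}$ for all $y\ge0$, where $A\ge0$. Validity gives this with $A=0$. Then $G_g(t)$ is stochastically smaller under $P'$ than $A$ plus a standard exponential variable. For $0<\lambda<1$ it follows that

$$\mathbb E\,e^{\lambda G_g(t)-\ell}=\mathbb E_{P'}e^{\lambda G_g(t)}\le\frac{e^{\lambda A}}{1-\lambda}.$$

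So $G_g(t)$ has an integrable positive part under $P$, and Jensen's inequality yields

$$\lambda\,\mathbb EG_g(t)\le\sum_hD_h(r_h-1-\log r_h)+\lambda A-\log(1-\lambda). \tag{5}$$

*Summing over arms.* For $t>0$ and a probability vector $q$, define

$$F_t(q)=t+\sum_g\log(1-sq_g)=\sum_{j\ge2}\frac{s^j}{j}\Big(1-\sum_gq_g^j\Big)\ge0. \tag{6}$$

By (4), $\sum_gG_g(t)=\sum_kw_kF_t(q_k)$, whichever subjects appear in the numerators. Take $\kappa=N/(N-s)$ and sum (5) over $g$ to obtain

$$\lambda\,\mathbb E\sum_kw_kF_t(q_k)\le D\{t+N\log(1-s/N)\}+N\{\lambda A-\log(1-\lambda)\}. \tag{7}$$

Since every $q_{kg}<1$, we have $F_t(q_k)/t\to1$ as $t\to\infty$. Dividing (7) by $t$ and applying Fatou's lemma gives $\lambda\mathbb EW\le D$. Now let $\lambda\uparrow1$.

*Posterior variance.* Write $\pi^*=e^{-U}$. A probability vector with at most $m$ nonzero entries has $1-\|q\|^2\le1-1/m$. Hence, at every $\beta$,

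$$\operatorname{tr}\nabla^2U(\beta)\le\operatorname{tr}\Sigma_0^{-1}+(1-1/m)W .$$

The posterior has Gaussian tails, so integration by parts gives

$$\mathbb E_{\pi^*}[(\beta-\hat\beta)^\top\nabla U]=p,\qquad \mathbb E_{\pi^*}\|\nabla U\|^2=\mathbb E_{\pi^*}\operatorname{tr}\nabla^2U .$$

By the Cauchy–Schwarz inequality, $p^2/\operatorname{tr}\Sigma^*\le\operatorname{tr}\Sigma_0^{-1}+(1-1/m)W$. Taking expectations completes the proof. ∎

### B.4 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Let $W_g=\sum_kw_k\mathbf 1\{g_k=g\}$. For $t>0$ we have $|G_g(t)/t|\le W$, and $G_g(t)/t\to W_g$ as $t\to\infty$. With $\kappa=1$, the sum in (5) equals $D_g(t-1+e^{-t})$. Dominated convergence, followed by $\lambda\uparrow1$, gives $\mathbb EW_g\le D_g$.

Next take $t=-x$ with $x=n^{-1/2}$. Since $\log(1-q+qe^x)\ge qx$, equation (4) gives

$$G_g(-x)\ge x\Big(\sum_kw_kq_{kg}-W_g\Big).$$

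With $\kappa=1$, $\lambda=1/2$ and $e^x-1-x\le x^2$, inequality (5) gives $\mathbb EG_g(-x)\le2+2\log2<4$. Therefore

$$\mathbb E\sum_kw_kq_{kg}\le D_g+4\sqrt n. \tag{8}$$

Let $\mathcal Q$ be the compact set of probability vectors on the arms with at most $m$ nonzero entries. Define a measure on $\mathcal Q$ by $\nu_n(E)=D^{-1}\mathbb E\sum_kw_k\mathbf 1\{q_k\in E\}$. Its mass is at most one by Theorem 3.2, and

$$\mathbb EH_n/D=Z^\top\Big\{\int C(q)\,d\nu_n\Big\}Z .$$

Every subsequence of $\nu_n$ has a further subsequence converging weakly to some $\nu$. Since $D$ is proportional to $n$, (8) gives $\int q_g\,d\nu\le a_g$.

For each $g$, add mass $a_g-\int q_g\,d\nu$ at the $g$th unit vector, where $C$ vanishes. The new measure integrates $q$ to $a$. Summing coordinates shows that it is a probability measure.

The pair $(a,\int C\,d\nu)$ thus lies in the convex hull of the compact set $\{(q,C(q)):q\in\mathcal Q\}$. By Carathéodory's theorem this hull is compact, and each of its points is attained by a finitely supported law. This proves the first assertion.

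For the converse, fix a null trial and an $m$-splitting $V$ of $a$, and take $b=0$. At an event time $t$, let $\hat a$ be the arm proportions in the risk set, and let $\varrho(t)=\min_g\hat a_g/a_g\le1$. With probability $\varrho$ draw $V$. Otherwise take the unit vector of an arm drawn from $(\hat a-\varrho a)/(1-\varrho)$. Then put the mass of each arm on one of its members at risk, chosen uniformly.

This is an $m$-splitting of $a_k(0)$, so Proposition 3.1 gives a valid likelihood. Because $b=\beta_0$, the vector drawn in (3) has the law of this splitting given $\mathcal G_k$. Hence

$$\mathbb EH_n=n\,\mathbb E[\delta_1\varrho(T_1)]\;Z^\top\mathbb E[C(V)]Z .$$

By the law of large numbers, $\varrho(T_1)\to1$ almost surely. Since $D=n\mathbb E\delta_1$, the claim follows. ∎

*Proof of Corollary 3.4.* By Theorem 3.3, the best efficiency is the largest $c$ for which some $m$-splitting of $a$ has $\mathbb EC(V)\succeq c\,C(a)$. Taking traces gives

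$$c\,(1-\|a\|^2)\le1-\mathbb E\|V\|^2 .$$

The vector $a$ has $N>m$ nonzero entries, so $V\ne a$ and $\mathbb E\|V\|^2>\|a\|^2$. Thus $c<1$. For uniform $a$, the bound $\|V\|^2\ge1/m$ gives $c\le c_{m,p}$, and Proposition 3.6 gives equality.

Now let $N=3$ and $m=2$. Choose $\theta>0$ so that the numbers $r_i=1/(\theta+a_i)$ satisfy $\sum_ia_ir_i=2$. Clearing denominators gives $\theta^2(1+2\theta)=a_1a_2a_3$. So $c_*=1/(1+2\theta)$ solves the stated equation. The root is unique because the two sides are monotone in opposite directions on $(0,1)$.

To attain $c_*$, choose the pair $\{i,j\}$ with probability $c_*a_ia_j(r_i+r_j)^2/(r_ir_j)$, and set $(V_i,V_j)=(r_j,r_i)/(r_i+r_j)$. Then

$$\mathbb EV_i=c_*a_i\{1-a_i+(2-a_ir_i)/r_i\}=a_i ,$$

which also shows that the probabilities sum to one. Moreover $\mathbb EV_iV_j=c_*a_ia_j$ for $i\ne j$. The rows of $C$ sum to zero, so $\mathbb EC(V)=c_*C(a)$.

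For the upper bound, the three numbers $r_i+r_j$ are the side lengths of a triangle. Let $Y$ have its vertices as rows, and set

$$\Phi(v)=\operatorname{tr}\{Y^\top C(v)Y\}=\sum_{i<j}v_iv_j(r_i+r_j)^2 .$$

If $v$ has at most two nonzero entries, the Cauchy–Schwarz inequality gives $\Phi(v)\le\sum_iv_ir_i^2$. Hence $c\,\Phi(a)\le\sum_ia_ir_i^2$. Finally, $\sum_ia_i^2r_i^2=2-\theta\sum_ia_ir_i^2$, so

$$\Phi(a)=\sum_ia_ir_i^2+4-2\sum_ia_i^2r_i^2=(1+2\theta)\sum_ia_ir_i^2 .$$

Therefore $c\le c_*$. ∎

### B.5 Proof of Proposition 3.5

Expanding the logarithm gives

$$\varphi_t(y)=\sum_{j\ge2}\frac{s^j}{j}\sum_{l=0}^{j-2}y^l ,$$

which is strictly increasing in $y$.

Let $q$ be supported on $m$ coordinates. The numbers $q_g(1-q_g)$ are ordered like the $q_g$, because

$$q_g(1-q_g)-q_h(1-q_h)=(q_g-q_h)(1-q_g-q_h).$$

Chebyshev's sum inequality on those $m$ coordinates, followed by Jensen's inequality, gives

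$$\sum_gq_g(1-q_g)q_g^l\ge(1-\|q\|^2)\,m^{-l},\qquad l=0,1,\dots$$

Since $1-\sum_gq_g^j=\sum_{l=0}^{j-2}\sum_gq_g(1-q_g)q_g^l$, equation (6) yields $F_t(q)\ge(1-\|q\|^2)\varphi_t(1/m)$.

When $\beta_0=0$, the laws $P'$ used in (7) have hazard ratios of at most $e^t$. So (7) holds with $A=A_n$. Taking $\lambda=1-1/n$ gives

$$(1-1/n)\,\varphi_t(1/m)\operatorname{tr}\mathbb EH_n\le D(1-1/N)\,\varphi_t(1/N)+N(A_n+\log n).$$

Divide by $n\operatorname{tr}J=D(1-1/N)$ and let $n\to\infty$. ∎

### B.6 Proof of Proposition 3.6

The main step removes one atom at a small cost in every direction.

**Lemma B.1 (Removing one atom).** *A probability vector $v$ with $r\ge3$ positive entries has an $(r-1)$-splitting $V$ with $\mathbb EC(V)=(1-\sigma^2)C(v)$ for some $0<\sigma\le1/(r-1)$.*

*Proof.* Put $\alpha_j=\sqrt{v_j}$. For $\rho\in(0,1]$, let $\tau_j(\rho)$ be the positive root of

$$\frac{(\alpha_j+\tau_j)^2}{1+\rho}+\frac{(r-2)\alpha_j\tau_j}{\rho}=1. \tag{9}$$

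The left side is below one at $\tau_j=0$ and increases without bound. So the root exists, is unique, and is continuous in $\rho$. Summing over $j$ gives

$$\frac{1+2\alpha^\top\tau+\|\tau\|^2}{1+\rho}+\frac{(r-2)\alpha^\top\tau}{\rho}=r. \tag{10}$$

As $\rho\downarrow0$, equation (9) gives $\tau_j\to0$, and then $\alpha^\top\tau/\rho\to(r-1)/(r-2)>1$. At $\rho=1$ we have $\alpha^\top\tau\le1$, since otherwise $\|\tau\|>1$ and the left side of (10) would exceed $r$. Hence $\alpha^\top\tau=\rho$ for some $\rho\in(0,1]$. For this $\rho$, equation (10) gives $\|\tau\|=1$.

The matrix

$$O=\frac{(\alpha+\tau)(\alpha+\tau)^\top}{1+\rho}-I_r$$

is therefore symmetric and orthogonal, with $O\alpha=\tau$ and $O\tau=\alpha$. Its off-diagonal entries are positive, and (9) says that $O_{jj}=-(r-2)\alpha_j\tau_j/\rho$.

Draw an index $k$ with probability $\tau_k^2$, and set

$$\xi_j=\frac{\alpha_jO_{jk}}{\tau_k},\qquad \sigma=\frac{\rho}{\rho+r-2}\le\frac1{r-1},\qquad V=(1-\sigma)v+\sigma\xi .$$

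The identities for $O$ give $\sum_j\xi_j=1$, $\mathbb E\xi=v$ and $\mathbb E\xi\xi^\top=\operatorname{diag}(v)$. We have $V_j>0$ for $j\ne k$, and

$$V_k=v_k\{1-\sigma-\sigma(r-2)/\rho\}=0 .$$

So $V$ is an $(r-1)$-splitting with $\operatorname{Cov}(V)=\sigma^2C(v)$. Finally, $\mathbb EC(V)=C(v)-\operatorname{Cov}(V)$. ∎

*Proof of Proposition 3.6.* We run a finite martingale of probability vectors starting at $a$.

Suppose the current vector $v$ has more than $p+1$ atoms. Choose $u\neq0$, supported on $p+2$ of them, with $\sum_ju_j=0$ and $\sum_ju_jx_j=0$. The line through $v$ in direction $u$ meets the simplex in a segment. Move to one of its two endpoints, with probabilities that preserve the mean, and repeat. Each move removes an atom and fixes $\sum_jv_jx_j$. It therefore preserves $\operatorname{Cov}_v(x)$ in expectation.

Then, for $r=p+1,p,\dots,m+1$, do the following. If $v$ has $r$ atoms, apply Lemma B.1. If it has fewer, leave it unchanged and put $\sigma=0$. Keep the result with probability $\{1-(r-1)^{-2}\}/(1-\sigma^2)$, and otherwise replace it by a point mass drawn from it.

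This step preserves the mean, leaves at most $r-1$ atoms, and multiplies $C(v)$ in expectation by exactly $1-(r-1)^{-2}$. The covariance $\operatorname{Cov}_v(x)$ is a linear function of $C(v)$, and

$$\prod_{r=m+1}^{p+1}\frac{r(r-2)}{(r-1)^2}=\frac{(m-1)(p+1)}{mp}. \qquad∎$$

To draw $v$ for case $i$ in (3), one multiplies the probability of each transition $v\to v'$ by $v_i'/v_i$. Only one path of the martingale has to be computed.

### B.7 Proof of Theorem 3.7

We first record two standard lemmas in the form we need. Let $\psi_i=\int\{X_i-\bar x(t)\}\,d\mathcal M_i(t)$. These vectors are i.i.d. with mean zero and covariance $J$.

**Lemma B.2 (Partial likelihood score and information).** *Assume (RC1). Let $U^{\rm PL}_r$ and $H^{\rm PL}_r$ be the score and observed information at $\beta_0$ from $r$ subjects. Then*

$$\mathbb E\Big\|U^{\rm PL}_r-\sum_{i\le r}\psi_i\Big\|^2=o(r),\qquad \mathbb E\|H^{\rm PL}_r/r-J\|\to0 .$$

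*Proof.* Let $\bar X_r(t)$ and $B_r(t)$ be the empirical versions of $\bar x(t)$ and $B(t)$. For almost every value $t$ of $T_1$ we have $\Pr(T_2\ge t)>0$. The law of large numbers therefore gives $\bar X_r(T_1)-\bar x(T_1)\to0$ and $B_r(T_1)-B(T_1)\to0$ almost surely. Both differences are bounded.

The difference $U^{\rm PL}_r-\sum_i\psi_i=\sum_i\int(\bar x-\bar X_r)\,d\mathcal M_i$ has mean zero and second moment

$$r\,\mathbb E\big[\delta_1\|\bar X_r(T_1)-\bar x(T_1)\|^2\big]=o(r).$$

Also $H^{\rm PL}_r=\sum_i\delta_iB_r(T_i)$ differs from the i.i.d. sum $\sum_i\delta_iB(T_i)$ by $o(r)$ in $L^1$. ∎

**Lemma B.3 (Bernstein–von Mises under concavity).** *Let $\log L$ be concave, $Q\succ0$ and $U_n=O_p(1)$. Suppose that, uniformly for $u$ in compact sets,*

$$\log\frac{L(\beta_0+u/\sqrt n)}{L(\beta_0)}=u^\top U_n-\tfrac12u^\top Qu+o_p(1). \tag{11}$$

*Then the posterior law of $\sqrt n(\beta-\beta_0)$ differs from $\mathcal N(Q^{-1}U_n,Q^{-1})$ by $o_p(1)$ in total variation, mean and covariance.*

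*Proof.* By tightness, it suffices to work on events where $\|U_n\|$ is bounded by a constant. Choose $R$ so that the quadratic in (11) is at most $-2$ on $\|u\|=R$. Outside an event of vanishing probability, the left side is then at most $-1$ there. Both functions are concave and vanish at zero, so both are at most $-\|u\|/R$ for $\|u\|\ge R$.

The prior density is bounded, continuous and positive. Together with (11), this shows that the two unnormalized densities differ by $o_p(1)$ in $L^1\{(1+\|u\|^2)\,du\}$. The Gaussian normalizing constant is bounded away from zero, and the claim follows. ∎

The logarithm of each factor of $L_{\rm PL}$ or $L_m$ has third derivative at most $\Delta^3$ in absolute value along unit directions. The Taylor remainder in (11) is therefore $O(n^{-1/2})$. By Lemma B.2, $L_{\rm PL}$ satisfies (11) with

$$U_n=n^{-1/2}\sum_{i\le n}\psi_i,\qquad Q=J. \tag{12}$$

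In particular, a pilot from $n_0\to\infty$ subjects satisfies $b-\beta_0=O_p(n_0^{-1/2})$.

*Proof of Theorem 3.7.* Validity follows from Proposition 3.1. Let $v$ denote the vector drawn at the $k$th event. Conditionally on $\mathcal G_k$, define

$$B_k(\beta)=\operatorname{Cov}_\beta(X_{I_k}),\qquad \mathcal I_k(\beta)=\mathbb E_\beta\operatorname{Cov}_\beta(X_{I_k}\mid v).$$

Proposition 3.6 gives $\mathcal I_k(b)=c_{m,p}B_k(b)$.

The density of the law of $(I_k,v)$ under $\beta_0$, relative to its law under $b$, lies in $[e^{-\varepsilon},e^\varepsilon]$, where $\varepsilon=\Delta\|b-\beta_0\|$. The form $u^\top\mathcal I_k(\beta)u$ is the minimum of $\mathbb E_\beta\{u^\top X_{I_k}-f(v)\}^2$ over functions $f$. The form $u^\top B_k(\beta)u$ is the same minimum over constants. Consequently,

$$e^{-2\varepsilon}c_{m,p}B_k(\beta_0)\preceq\mathcal I_k(\beta_0)\preceq e^{2\varepsilon}c_{m,p}B_k(\beta_0).$$

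The sum $\sum_kB_k(\beta_0)$ is the partial likelihood information of the $n-o(n)$ remaining subjects, and $\varepsilon\to0$ in probability. Lemma B.2 gives $n^{-1}\sum_k\mathcal I_k(\beta_0)\to c_{m,p}J$ in probability.

The scores of the factors are bounded martingale differences with conditional covariances $\mathcal I_k(\beta_0)$. By the martingale central limit theorem,

$$n^{-1/2}\nabla\log L_m(\beta_0)\xrightarrow{d}\mathcal N(0,c_{m,p}J).$$

The matrix $H_n-\sum_k\mathcal I_k(\beta_0)$ is also a sum of bounded martingale differences, so $H_n/n\to c_{m,p}J$ in probability. Lemma B.3 now gives the three limits.

For the last assertion, take a balanced null trial, in which $nJ=(D/N)I_p$. The assumed bound on $\Sigma^*$ gives $p^2/\operatorname{tr}\Sigma^*\ge(c+o_p(1))Dp/N$. Theorem 3.2 and Fatou's lemma then force $cp/N\le1-1/m$, that is, $c\le c_{m,p}$. ∎

### B.8 Proof of Theorem 3.8

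*Validity.* Given $\mathcal G_k$, the case team has probabilities proportional to $\exp(X_I^\top\beta)$. Placing mass $1/2$ on each member of a pair drawn from $\Gamma$ is a 2-splitting of $P_b$. Since $\Gamma$ is symmetric, the rule preceding (3) amounts to drawing $I'$ from $\Gamma(\cdot\mid I)$. The factor (3) then equals the team factor, up to a constant when $I=I'$. The proof in Section B.2 applies with tuples in place of subjects.

*The coupling.* In a given round, put $Y=(X_I-\mu)/\sqrt K$ and $Y'=(X_{I'}-\mu)/\sqrt K$. Under $P_b$, the vector $\sqrt K\,Y$ is a sum of at most $K$ independent centered vectors of norm at most $\Delta$. Note that $K\to\infty$. We claim that

$$\mathbb E_\Gamma\|Y+Y'\|^2\to0\quad\text{uniformly over all such configurations.} \tag{13}$$

If not, choose configurations with $K\to\infty$ along which this cost stays bounded away from zero and $\operatorname{Cov}(Y)$ converges. By Lindeberg's theorem, $Y$ converges weakly to a centered, possibly degenerate, Gaussian law. Second moments converge as well, so the convergence holds in the quadratic Wasserstein distance. The limit is symmetric, and hence the Wasserstein distance between the laws of $Y$ and $-Y$ tends to zero.

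An optimal coupling of these two laws lifts to a coupling of $P_b$ with itself of vanishing cost. Averaging it with its transpose makes it symmetric without changing the cost. This contradicts the choice of $\Gamma$ and proves (13).

*Passing from $b$ to $\beta_0$.* Put $\epsilon=\sqrt K(\beta_0-b)$. Since $K/n_0\le M^{-1/2}$, we have $\epsilon\to0$ in probability. The pilot is independent of the strata, so by conditioning we may treat $\epsilon$ as a deterministic sequence tending to zero.

Jensen's and Hoeffding's inequalities give $1\le\mathbb E_\Gamma e^{u^\top Y}\le e^{\Delta^2\|u\|^2/2}$. Each moment of $Y$ and $Y'$ under $\Gamma$ is thus uniformly bounded. The true law of $(I,I')$ given $\mathcal G_k$ has density $f=e^{\epsilon^\top Y}/\mathbb E_\Gamma e^{\epsilon^\top Y}$ with respect to $\Gamma$, and

$$\mathbb E_\Gamma(f-1)^2\le e^{2\Delta^2\|\epsilon\|^2}-1\to0 .$$

Write $\mathbb E_k$ for the true conditional expectation. By the Cauchy–Schwarz inequality and (13), the moments remain bounded under $\mathbb E_k$, while $\mathbb E_kY\to0$ and $\mathbb E_k\|Y+Y'\|^2\to0$. Define $y_k=Y-Y'$ and $\xi_k=Y-\mathbb E_kY$ in round $k$. Then

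$$\mathbb E_k\|y_k/2-\xi_k\|^2\to0\quad\text{uniformly in }k\text{ and in the history.} \tag{14}$$

*Local expansion.* Let $\vartheta=\sqrt{K/n}$, so that $M\vartheta^2\to1$. At $\beta_0+u/\sqrt n$, the $k$th factor is $\operatorname{expit}(y_k^\top\epsilon+\vartheta y_k^\top u)$. Put $\zeta_k=y_k\operatorname{expit}(-y_k^\top\epsilon)$. By Taylor's theorem, the left side of (11) equals

$$\vartheta\sum_ku^\top\zeta_k-\frac{\vartheta^2}2\sum_k(u^\top y_k)^2\operatorname{expit}'(y_k^\top\epsilon)+O\Big(\vartheta^3\|u\|^3\sum_k\|y_k\|^3\Big).$$

On compact sets, the last term is $O_p(M^{-1/2})$.

For the linear term, $\mathbb E_k\zeta_k=0$ by Section B.2, and $\|\zeta_k-y_k/2\|\le\|\epsilon\|\|y_k\|^2$. By (14), the martingale sum $\vartheta\sum_k(\zeta_k-\xi_k)$ tends to zero in $L^2$.

The vector $\sqrt K\sum_k\xi_k$ is the sum of the partial likelihood scores of the $K$ strata. Their errors in Lemma B.2 are independent and centered, with total second moment $K\,o(M)=o(n)$. Only $o(n)$ subjects lie outside the strata. Hence

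$$\vartheta\sum_k\zeta_k=n^{-1/2}\sum_{i\le n}\psi_i+o_p(1).$$

For the quadratic term, we use (14), the moment bounds and $|\operatorname{expit}'(x)-1/4|\le|x|$ to obtain

$$\vartheta^2\sum_ky_ky_k^\top\operatorname{expit}'(y_k^\top\epsilon)=\vartheta^2\sum_k\xi_k\xi_k^\top+o_p(1)=\vartheta^2\sum_k\mathbb E_k\xi_k\xi_k^\top+o_p(1).$$

The second equality holds because the difference is a martingale sum with second moment $O(M\vartheta^4)=O(1/M)$. The final sum, including its factor $\vartheta^2$, is $n^{-1}$ times the total observed information of the strata. It tends to $J$ in $L^1$ by Lemma B.2.

Thus $L_{\rm team}$ satisfies (11) with the same $U_n$ and $Q$ as $L_{\rm PL}$ in (12). Lemma B.3 and the triangle inequality complete the proof. ∎
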